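# Tight Bounds for Translating Alternating Jumping Automata into Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinert's algorithms for Visibly Linear Dynamic Logic rest on a translation of one-way alternating jumping Büchi automata (1-AJAs) into nondeterministic tree automata. We determine the worst-case cost of every such language-preserving translation: over a fixed alphabet, a 1-AJA with $n$ states requires $\Theta(9^n)$ states and $\Theta(27^n)$ transitions. The lower bounds hold for every prefix-independent acceptance condition and for every encoding in which the word is read off the tree by a depth-first traversal. After intersection with a visibly pushdown system that has $m$ states, $O(m)$ transitions, and a fixed stack alphabet, the bounds become $\Theta(m^2 9^n)$ and $\Theta(m^3 27^n)$.

The same argument shows that the cubic size of the textbook conversion of pushdown automata into context-free grammars is optimal, even for deterministic one-counter automata. Finally, translating a 1-AJA into an *alternating* tree automaton over Weinert's stack trees costs $\Theta(\sqrt n\,3^n)$ states.

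## 1 Introduction

Visibly Linear Dynamic Logic (VLDL) [14] specifies properties of programs with recursive calls. Weinert [13] solves its satisfiability and model checking problems by means of tree automata. A formula is first turned into a 1-AJA [4], an alternating automaton that can skip from a call to the matching return. The 1-AJA is then turned into a nondeterministic Büchi tree automaton, which reads words encoded as so-called stack trees. For model checking, this automaton is intersected with one that describes the system.

The second step is the exponential one. It adapts the breakpoint construction of Miyano and Hayashi [10], whose states are pairs of disjoint sets. Between a call and its return, the tree automaton stores two such pairs: the current one and the one expected at the return. Thus, it uses $O(9^n)$ states, where $O(3^n)$ suffice on ordinary words. (The bound is written as $O(2^n)$ in [13] and has to be read as $2^{O(n)}$.) Its transitions, which determine the size of the emptiness game, involve up to five pairs.

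One may hope to lower this cost by a better construction, a different encoding of words, a richer acceptance condition, or a restriction to weak 1-AJAs. We show that none of these saves more than a constant factor in the number of states, as long as the word is recovered by a traversal of the tree and acceptance is prefix-independent. The transitions, however, can be made to depend on only three pairs, and this is optimal as well.

All our bounds concern automata that describe the language in question, as those of [13] do. They are not lower bounds on the running time of arbitrary decision procedures.

**Related Work.** Encodings of visibly pushdown words as trees go back to Alur and Madhusudan [1]. Boker, Kupferman, and Rosenberg [3] showed that removing alternation from Büchi word automata requires $\Omega(3^n)$ states. This is the best earlier lower bound for our problem that we know of. Our use of words that act as relations on states follows Sakoda and Sipser [12] and Yan [15].

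A pushdown automaton of size $s$ has an equivalent grammar of size $O(s^3)$ [9]. Goldstine, Price, and Wotschke [7] proved that this conversion is optimal in the number of nonterminals, and Ganty and Gutiérrez [6] treated unary alphabets. In terms of $s$, these lower bounds are at most quadratic. We are not aware of an earlier cubic one. Our witnesses resemble the known encoding of triangle detection into one-counter automata, which yields conditional time lower bounds, see [2].

**Our Contributions.** In Section 3, we define traversal encodings and show that a tree automaton has to branch at certain places of a word, whichever of these encodings it uses.

In Section 4, we translate 1-AJAs into tree automata with $O(9^n)$ states and $O(27^n)$ transitions (Theorem 1).

Section 5 contains our main result, the matching lower bounds, which include the dependence on the system (Theorem 2). The cubic bound for grammars is Corollary 1.

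In Section 6, we show that keeping alternation in the tree automaton reduces the number of states to $\Theta(\sqrt n\,3^n)$ on stack trees (Theorem 3).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Constants hidden in asymptotic notation may depend on the input alphabet.

### 2.1 Visibly Pushdown Languages

A pushdown alphabet $\Sigma$ is partitioned into calls, returns, and local actions. Calls and returns are matched like parentheses, and the factor strictly between a call and its matching return is a *nested infix*. A finite or infinite word is *balanced* if all its calls and returns are matched. A position is *cardinal* if it lies in no nested infix. Every infinite word $\alpha=\alpha_0\alpha_1\cdots$ has infinitely many cardinal positions, and $0$ is one of them.

A visibly pushdown system (VPS) $\mathcal S$ has finitely many states and starts in its initial state with an empty stack. Its transitions push one symbol on a call, pop one symbol or test for the empty stack on a return, and ignore the stack on a local action. The set $\mathit{traces}(\mathcal S)$ consists of the infinite words on which $\mathcal S$ has a run.

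### 2.2 Alternating Jumping Automata

A 1-AJA $\mathfrak A=(Q,\Sigma,\delta,q_I,F)$ assigns to each state $q$ and letter $a$ a positive Boolean formula $\delta(q,a)$, without constants, over *commands* from $\{\to,\curvearrowright\}\times Q\times Q$. At position $i$ of $\alpha$, the *target* of the command $(d,p,p')$ is $(j,p')$ if $d={\curvearrowright}$ and $\alpha_i$ is a call with matching return at position $j$. Otherwise, the target is $(i+1,p)$. We abbreviate $(\to,p,p)$ by $(\to,p)$.

A run is a directed graph on a subset of $\mathbb N\times Q$, rooted at $(0,q_I)$, in which the successors of each vertex $(i,q)$ are the targets of a set of commands satisfying $\delta(q,\alpha_i)$. It is accepting if every infinite path visits $F$ infinitely often. The language $L(\mathfrak A)$ consists of the words with an accepting run. No edge of a run skips a cardinal position.

The automaton is *universal* if $\delta$ uses no disjunctions. It is *weak* if no strongly connected component of its state graph contains both accepting and non-accepting states.

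### 2.3 Tree Automata

A tree over a finite alphabet $\Lambda$ is a map $t\colon\{0,1\}^*\to\Lambda$. A (nondeterministic) tree automaton $\mathfrak T$ has a finite state set $Q$, a set of initial states, transitions $\Delta\subseteq Q\times\Lambda\times Q\times Q$, and an acceptance condition $\mathit{Acc}\subseteq Q^\omega$. A run on $t$ is a map $\rho\colon\{0,1\}^*\to Q$ with $(\rho(b),t(b),\rho(b0),\rho(b1))\in\Delta$ for all nodes $b$. If all its branches lie in $\mathit{Acc}$, then $t$ is *accepted from* $\rho(\varepsilon)$. If $\rho(\varepsilon)$ is moreover initial, then $\rho$ is accepting and $t$ is accepted. Insisting on a single initial state would add one state and at most double the number of transitions.

We always assume that $\mathit{Acc}$ is *prefix-independent*, i.e., invariant under adding and removing finite prefixes. This covers Büchi, parity, Rabin, Streett, and Muller conditions. Intersecting two Büchi tree automata multiplies their numbers of states and of transitions, up to a constant factor.

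## 3 Traversal Encodings

Write $a(t_0,t_1)$ for the tree with root label $a$, left subtree $t_0$, and right subtree $t_1$. *Stack trees* [13] are defined as follows. The tree $\mathrm{st}(\varepsilon)$ is labeled with a fresh symbol $\bot$ throughout, and

$$
\begin{aligned}
\mathrm{st}(cwr\alpha)&=c(\mathrm{st}(r\alpha),\mathrm{st}(w))&&\text{if the call $c$ is matched by $r$,}\\
\mathrm{st}(c\alpha)&=c(\mathrm{st}(\varepsilon),\mathrm{st}(\alpha))&&\text{if the call $c$ is unmatched,}\\
\mathrm{st}(a\alpha)&=a(\mathrm{st}(\alpha),\mathrm{st}(\varepsilon))&&\text{if $a$ is not a call.}
\end{aligned}
$$

The cardinal positions of an infinite word form one branch of its stack tree, the *cardinal branch*. The set $\mathrm{st}(\Sigma^\omega)$ is recognized by a Büchi tree automaton $\mathfrak T_\Sigma$ [13, Theorem 1].

We generalize this encoding. A *traversal encoding* consists of a finite alphabet $\Lambda$ and a map $\pi\colon\Lambda\to(\Sigma\cup\{\square_0,\square_1\})^*$ such that every $\pi(\lambda)$ contains each of $\square_0$ and $\square_1$ exactly once. Given a tree $t$, attach to each node $b$ one leaf for every letter of $\Sigma$ in $\pi(t(b))$. Order these leaves and the children $b0,b1$ as in $\pi(t(b))$, with $\square_0,\square_1$ standing for the children. The *yield* of a node is the left-to-right sequence of the leaves below it.

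If the yield of the root is a word $\alpha\in\Sigma^\omega$, then $t$ *encodes* $\alpha$. In this case, the yield of each node is a finite factor or a suffix of $\alpha$. A tree automaton *represents* $L$ if $L$ is the set of infinite words encoded by the trees that it accepts.

Stack trees arise from $\pi(a)=a\,\square_1\square_0$ and $\pi(\bot)=\square_1\square_0$. Hence, an automaton recognizing $\mathrm{st}(L)$ represents $L$. In general, the encoding may depend on $L$, and a word may have many encodings, of which only one needs to be accepted.

For a state $s$, let $\mathrm{Yld}(s)\subseteq\Sigma^*\cup\Sigma^\omega$ be the set of words that are yields of trees accepted from $s$.

**Lemma 1.** *Let $\mathfrak T$ represent $L$, and let $\rho$ be an accepting run on a tree encoding $\alpha$. Choose any set of nodes whose yields are nonempty and occupy disjoint parts of $\alpha$. Replace the yield of each chosen node $b$ by a word from $\mathrm{Yld}(\rho(b))$, finite words by finite ones and infinite words by infinite ones. If the result is infinite, then it belongs to $L$.*

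*Proof.* Replace the subtrees and the runs at the chosen nodes accordingly. Each branch of the new run is either a branch of $\rho$ or ends with a branch of an inserted run. By prefix-independence, the new run is accepting. ∎

For the rest of this section, let $c$ be the only call and $r$ the only return. The next lemma says that two high peaks of the stack always end up in the two subtrees of one node.

**Lemma 2.** *Let $\mathfrak T$ represent a language of balanced words. There is a number $K\ge1$ with the following property. Suppose that an accepted tree encodes*

$$\alpha=x\;c^{2K}\,u\,r^Kc^K\,v\,r^{2K}\;\beta ,$$

*where $x$ is balanced and $u,v$ consist of local actions. Then some node has two children whose yields contain the displayed occurrences of $u$ and $v$, respectively, and belong to $c^+u\{c,r\}^+$ and $\{c,r\}^+v\,r^+$. Both yields lie between $x$ and $\beta$.*

*Proof.* The *excess* $\mathrm{exc}(w)$ of a finite word is its number of calls minus its number of returns. An infinite word is balanced if and only if all its prefixes have nonnegative excess and infinitely many have excess zero.

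We first find a bound $B\ge1$ such that, in all accepted trees that encode infinite words,

1. every finite prefix of the yield of a node has excess at least $-B$, and
2. every suffix of a finite yield of a node has excess at most $B$.

Consider all nodes with nonempty yield in all accepting runs on such trees. Group them by their state and by whether their yield is finite. There are finitely many groups, so it suffices to find a bound for each.

Fix one member of a group, with yield $y$ inside the word $x'y\beta'$, where $\beta'$ is empty if $y$ is infinite. If $w$ is the yield of any member of the group, then $x'w\beta'$ is balanced by Lemma 1. Hence, the prefixes of $w$ have excess at least $-\mathrm{exc}(x')$. If $w$ is finite, then $\mathrm{exc}(x'wz)=0$ for some prefix $z$ of $\beta'$. Since $\mathrm{exc}(x'yz)\ge0$, we obtain $\mathrm{exc}(w)\le\mathrm{exc}(y)$. Thus, the suffixes of $w$ have excess at most $\mathrm{exc}(y)+\mathrm{exc}(x')$. This establishes the bound $B$.

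Let $\ell$ be the maximal length of a word $\pi(\lambda)$, and put $K=\ell B+1$. A *cut* of $\alpha$ is the end of a finite prefix, and its *height* $h$ is the excess of that prefix.

Let $b$ be the deepest node whose yield contains both the last letter of the displayed $c^{2K}$ and the first letter of the displayed $r^{2K}$. The yield of $b$ consists of at most $\ell$ *pieces*, each of which is a single letter or the yield of a child. All pieces satisfy properties 1 and 2. By the choice of $b$, the two letters lie in different pieces $y$ and $y'$. Let $e$ be the cut at which $y$ ends and $e'$ the cut at which $y'$ begins. Both lie between the two letters, so both have height at least $K$.

Let $o$ be any cut inside or at the border of the yield of $b$. If $o$ lies after $e$, the factor between them is a concatenation of at most $\ell$ prefixes of pieces. Otherwise, it is a concatenation of at most $\ell$ suffixes of finite pieces. The same holds for $e'$. Therefore,

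$$h(e),\,h(e')\;\le\;h(o)+\ell B\;<\;h(o)+K .$$

It follows that $h(o)>0$ for all such $o$, so the yield of $b$ lies between $x$ and $\beta$. Now let $o$ be the cut between $r^K$ and $c^K$, which has height $K$. We obtain $h(e),h(e')<2K$, so $e$ and $e'$ lie strictly inside $r^Kc^K$. Hence, $y$ and $y'$ have the claimed form. As each has at least two letters, they are the yields of the children of $b$. ∎

## 4 Translating 1-AJAs with Few Transitions

We now give the upper bounds. The bounds on the number of states are implicit in [13]. Our addition is the bound on the number of transitions.

**Theorem 1.** *For every 1-AJA $\mathfrak A$ with $n$ states, some Büchi tree automaton with $O(9^n)$ states and $O(27^n)$ transitions recognizes $\mathrm{st}(L(\mathfrak A))$.*

*If $\mathcal S$ is a VPS with $m$ states, $g\ge1$ stack symbols, and $d\ge1$ transitions, then some Büchi tree automaton with $O(gm^29^n)$ states and $O(dm^227^n)$ transitions recognizes $\mathrm{st}(\mathit{traces}(\mathcal S)\cap L(\mathfrak A))$.*

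We use the classical observation that the subset construction for alternating automata is deterministic when read backwards [5], and apply it to the breakpoint construction. Let $\mathfrak A=(Q,\Sigma,\delta,q_I,F)$ and

$$\mathcal P=\{(S,P)\mid P\subseteq S\subseteq Q\},$$

so that $|\mathcal P|=3^n$. Intuitively, the states in $S$ accept the rest of the word, and those in $P$ can moreover force a visit to $F$ before the next breakpoint.

For $D,J\subseteq Q$, let $\mathrm{pre}_a(D,J)$ be the set of states $q$ such that $\delta(q,a)$ is satisfied by

$$\{(\to,p,p')\mid p\in D\}\cup\{(\curvearrowright,p,p')\mid p'\in J\}.$$

Define $\mathrm{pre}_a(D)$ in the same way, using all commands whose first state lies in $D$. We lift the binary operator to $\mathcal P$ by

$$\mathrm{Pre}_a\big((S,P),(S',P')\big)=\big(T,\ (T\cap F)\cup\mathrm{pre}_a(P,P')\big),\qquad\text{where }T=\mathrm{pre}_a(S,S'),$$

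and lift the unary one likewise. All these operators are monotone.

Given a word $\alpha$ and pairs $X_i=(S_i,P_i)\in\mathcal P$ for $i\in\mathbb N$, let $Z_i=\mathrm{Pre}_{\alpha_i}(X_{i+1},X_j)$ if $\alpha_i$ is a call matched at position $j$, and $Z_i=\mathrm{Pre}_{\alpha_i}(X_{i+1})$ otherwise. An *annotation* of $\alpha$ consists of such pairs and of a set of cardinal positions, called *breakpoints*, such that

- $Z_i=X_i$ if $i$ is not a breakpoint, and
- $Z_i=(S_i,S_i)$ and $P_i=\emptyset$ if $i$ is a breakpoint.

It is *accepting* if $q_I\in S_0$ and there are infinitely many breakpoints.

**Lemma 3.** *A word is accepted by $\mathfrak A$ if and only if it has an accepting annotation.*

*Proof.* We write $P'_i$ for the second component of $Z_i$.

Given an accepting annotation, we build a run on vertices $(i,q)$ with $q\in S_i$. If $q\in P'_i\setminus F$, use the commands whose target $(j,p)$ has $p\in P_j$. Otherwise, use those with $p\in S_j$. In both cases, the commands satisfy $\delta(q,\alpha_i)$.

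Every infinite path from the root passes through every breakpoint $k$, and it does so in a state from $S_k=P'_k$. As long as it avoids $F$ from there on, its next vertex $(j,p)$ has $p\in P_j$. In particular, $j$ is not a breakpoint and $p\in P'_j$. Hence, the path visits $F$ before the next breakpoint, and the run is accepting.

Conversely, let $\alpha\in L(\mathfrak A)$. We use run trees, in which different copies of a vertex may choose different commands. Let $S_i$ be the set of states $q$ such that an accepting run tree starts at $(i,q)$. Then $q_I\in S_0$, and the sets $S_i$ satisfy the equations required of the first components.

Make $0$ a breakpoint with $P_0=\emptyset$. Given a breakpoint $k$, fix an accepting run tree from $(k,q)$ for each $q\in S_k$. By König's lemma, there is a cardinal position $k'>k$ such that every path from the root of one of these trees visits $F$ at a position smaller than $k'$. Make $k'$ the next breakpoint, put $P_{k'}=\emptyset$, and define $X_i=Z_i$ for $i=k'-1,\dots,k+1$. This is well-defined because no jump skips $k'$.

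Consider the vertices $(i,q)$ of the fixed trees that have no proper ancestor with a state in $F$. They satisfy $i<k'$, and we show $q\in P'_i$ by downward induction on $i$. If $q\in F$, then $q\in S_i\cap F\subseteq P'_i$. Otherwise, each successor $(j,p)$ is again such a vertex. So $p\in P'_j=P_j$, which implies $q\in P'_i$. Applied to the roots, this gives $Z_k=(S_k,S_k)$, as required. ∎

*Proof of Theorem 1.* We construct an automaton $\mathfrak T'$ that guesses an annotation. Its states are $q_\bot$ and the elements of $\mathcal P\times\{0,1\}$ and $\mathcal P\times\mathcal P$. For $Z\in\mathcal P$, let $\mathrm{out}(Z)$ contain $(Z,0)$ and, if $Z=(S,S)$, also $((S,\emptyset),1)$. For all calls $c$, all other letters $a\in\Sigma$, all $X,Y,G\in\mathcal P$, and $e\in\{0,1\}$, we include the transitions

1. $(s,a,(X,e),q_\bot)$ for $s\in\mathrm{out}(\mathrm{Pre}_a(X))$,
2. $(s,c,q_\bot,(X,e))$ for $s\in\mathrm{out}(\mathrm{Pre}_c(X))$,
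3. $(s,c,(Y,e),(X,Y))$ for $s\in\mathrm{out}(\mathrm{Pre}_c(X,Y))$,
4. $((\mathrm{Pre}_a(X),G),a,(X,G),q_\bot)$,
5. $((\mathrm{Pre}_c(X,Y),G),c,(Y,G),(X,Y))$,
6. $((G,G),\bot,q_\bot,q_\bot)$ and $(q_\bot,\bot,q_\bot,q_\bot)$.

The states $((S,P),e)$ with $q_I\in S$ are initial. The states $(X,1)$ and $q_\bot$ are accepting. There are $O(9^n)$ states and $O(27^n)$ transitions.

Consider a run on $\mathrm{st}(\alpha)$. The state $q_\bot$ reads only $\bot$, whereas the states $(X,e)$ cannot read $\bot$. Thus, on the cardinal branch, the run uses item 2 at unmatched calls and item 3 at matched ones.

It follows that runs correspond exactly to annotations. A cardinal position $i$ carries $(X_i,e)$, where $e=1$ marks the breakpoints. Any other position $i$ carries $(X_i,X_j)$, where $j$ is the return that closes the innermost nested infix containing $i$. Item 6 checks that the pair reached at the end of this infix is $X_j$.

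All branches except the cardinal one end in $q_\bot$. By Lemma 3, $\mathfrak T'$ accepts $\mathrm{st}(\alpha)$ if and only if $\alpha\in L(\mathfrak A)$. Intersecting with $\mathfrak T_\Sigma$ proves the first claim.

For the second claim, we also intersect with the automaton for $\mathrm{st}(\mathit{traces}(\mathcal S))$ from the proof of [13, Theorem 3], completed by the transitions $((q,q),\bot,q_\bot,q_\bot)$ that confirm a guess. Each of its states stores at most two states and one stack symbol of $\mathcal S$. Each of its transitions on a letter of $\Sigma$ is determined by a transition and at most two further states of $\mathcal S$. Hence, it has $O(gm^2)$ states and $O(dm^2)$ transitions. ∎

## 5 Bounding Tree Automata from Below

We now show that Theorem 1 is optimal, whichever traversal encoding is used.

**Theorem 2.** *There is a pushdown alphabet with nine letters such that, for all $m\ge1$ and $n\ge3$, there are*

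- *a deterministic VPS $\mathcal S_m$ with $m$ states, $8m+1$ transitions, and a single symbol that is ever pushed, and*
- *a universal weak 1-AJA $\mathfrak A_n$ with $n+4$ states*

*with the following property. Let $N=m(3^n-3\cdot2^n+3)$. Every nondeterministic tree automaton with prefix-independent acceptance that represents $\mathit{traces}(\mathcal S_m)\cap L(\mathfrak A_n)$ under some traversal encoding has at least $N^2$ states and at least $N^3$ transitions. For $m=1$, this language is $L(\mathfrak A_n)$.*

Since $N=\Theta(m3^n)$, these bounds match Theorem 1 up to constant factors, simultaneously in $m$ and $n$.

The theorem also applies to model checking a fixed formula. The language $L(\mathfrak A_3)$ is visibly pushdown [4], so it equals $L(\neg\varphi)$ for some VLDL formula $\varphi$ [14], once letters are identified with sets of propositions. A tree automaton representing the traces of $\mathcal S_m$ that violate $\varphi$ therefore needs $\Omega(m^2)$ states and $\Omega(m^3)$ transitions.

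To prove Theorem 2, we define $N$ colors and assign to some states of the tree automaton a type, which is a pair of colors. Lemma 6 shows that no state has two types. Lemma 7 shows that every triple of colors occurs in a transition.

**The system and the 1-AJA.** The alphabet consists of the call $c$, the return $r$, and the local actions $\mathsf{inc}$, $\mathsf{zero}$, $\mathsf{rot}$, $\mathsf{swap}$, $\mathsf{copy}$, $\mathsf{del}$, and $\mathsf{new}$.

The system $\mathcal S_m$ has the states $0,\dots,m-1$ and starts in $0$. The letter $\mathsf{inc}$ adds one modulo $m$, and $\mathsf{zero}$ can be read only in state $0$. No letter other than $\mathsf{inc}$ changes the state. The letters $c$ and $r$ push and pop one fixed symbol. The *control* of $\mathcal S_m$ is the partial deterministic finite automaton obtained by ignoring the stack.

We call the elements of $[n]$ *cells* and associate with each letter $a$ a relation $R(a)$ on cells:

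- $R(\mathsf{rot})$ is the cycle $(1\,2\cdots n)$, and $R(\mathsf{swap})$ is the transposition $(1\,2)$,
- $R(\mathsf{copy})=\mathrm{id}\cup\{(1,2)\}$ and $R(\mathsf{del})=\mathrm{id}\setminus\{(1,1)\}$,
- $R(a)=\mathrm{id}$ for all other letters, including $c$ and $r$.

We extend $R$ to finite words by composition from left to right. Every permutation of the cells is the relation of a word over $\{\mathsf{rot},\mathsf{swap}\}$. Let $\sigma_{p,q}$ be such a word for the transposition of $p$ and $q$, with $\sigma_{p,p}=\varepsilon$.

The states of $\mathfrak A_n$ are the cells, the initial state $z$, a state $z'$, and two sinks $\mathit{acc}$ and $\mathit{rej}$, which loop on all letters. The accepting states are $z$, $z'$, and $\mathit{acc}$. For a cell $p$, put

$$\delta(p,a)=\bigwedge_{(p,q)\in R(a)}(\to,q),$$

where the empty conjunction stands for $(\to,\mathit{acc})$. Furthermore, put

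$$\delta(z,c)=(\curvearrowright,\mathit{rej},z'),\qquad\delta(z,r)=(\to,\mathit{rej}),\qquad\delta(z,\mathsf{new})=(\to,z)\wedge(\to,1).$$

All other transitions of $z$ and $z'$ are $(\to,z)$. This automaton is universal and weak.

The copy that moves between $z$ and $z'$ checks that the word is balanced. Each occurrence of $\mathsf{new}$ at height zero creates a *token* in cell $1$, and tokens move and multiply according to $R$. A token is *immortal* if it starts an infinite path through the cells. Thus, $\mathfrak A_n$ accepts exactly the balanced words without an immortal token. Every balanced infinite word is a trace of $\mathcal S_1$, which proves the last claim of the theorem.

From now on, let $L=\mathit{traces}(\mathcal S_m)\cap L(\mathfrak A_n)$, let $\mathfrak T$ represent $L$, and let $K$ be given by Lemma 2.

**The witnesses.** A *color* $i=(a_i,f_i)$ consists of a state $a_i$ of $\mathcal S_m$ and a surjection $f_i\colon[n]\to\{0,1,2\}$. We call $f_i(p)$ the *rank* of $p$. There are exactly $N$ colors. For colors $i$ and $j$, let

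$$U_{ij}=\{(p,q)\mid f_i(p)\ge f_j(q)\},\qquad V_{ij}=\big\{(p,q)\mid(f_i(p),f_j(q))\in\{(2,2),(1,0)\}\big\}.$$

The relation $U_{ij}$ allows every move that does not raise the rank. The relation $V_{ij}$ preserves rank $2$, lowers rank $1$ to rank $0$, and removes the tokens of rank $0$.

**Lemma 4.** *For all colors $i,j$, there are words $u_{ij}$ and $v_{ij}$ of local actions other than $\mathsf{new}$ with $R(u_{ij})=U_{ij}$ and $R(v_{ij})=V_{ij}$. The control can read each of them from $a_i$ and from no other state, and it then ends in $a_j$.*

*Proof.* Conjugating by permutations, we obtain words $\mathsf{copy}(p,q)$ and $\mathsf{del}(p)$ with the relations $\mathrm{id}\cup\{(p,q)\}$ and $\mathrm{id}\setminus\{(p,p)\}$. For $e\in\{0,1,2\}$, choose cells $p_e\in f_i^{-1}(e)$ and $q_e\in f_j^{-1}(e)$. Concatenate the following words.

1. $\mathsf{copy}(p,p_{f_i(p)})\,\mathsf{del}(p)$ for each $p\notin\{p_0,p_1,p_2\}$.
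2. A word for a permutation that maps each $p_e$ to $q_e$.
3. For $u_{ij}$, the word $\mathsf{copy}(q_2,q_1)\,\mathsf{copy}(q_1,q_0)$. For $v_{ij}$, the word $\mathsf{del}(q_0)\,\mathsf{copy}(q_1,q_0)\,\mathsf{del}(q_1)$.
4. $\mathsf{copy}(q_{f_j(q)},q)$ for each $q\notin\{q_0,q_1,q_2\}$.
5. $\mathsf{inc}^{m-a_i}\,\mathsf{zero}\,\mathsf{inc}^{a_j}$.

The first two parts move each cell $p$ to $q_{f_i(p)}$. The third part applies the required relation to the ranks, and the fourth spreads $q_e$ over $f_j^{-1}(e)$. The last part is the only one that affects the control. ∎

Let $x_i$ be the concatenation of the words $\sigma_{1,p}\,\mathsf{new}\,\sigma_{1,p}$ over all cells $p$ with $f_i(p)\le1$. Then $R(x_i)=\mathrm{id}$, and reading $x_i$ at height zero creates tokens in exactly these cells. For colors $i,j,k$, define

$$\alpha_{ijk}=\mathsf{inc}^{a_i}\,\big(x_i\;c^{2K}\,u_{ij}\,r^Kc^K\,u_{jk}\,r^{2K}\;v_{ki}\big)^\omega .$$

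We call the repetitions of the period *blocks* and number them $0,1,2,\dots$

**Lemma 5.** *For all colors $i,j,k$, we have $\alpha_{ijk}\in L$.*

*Proof.* The word is balanced, and each block leads the control from $a_i$ via $a_j$ and $a_k$ back to $a_i$. Tokens are created with rank at most $1$. The words $u_{ij}$ and $u_{jk}$ do not raise ranks. The word $v_{ki}$ lowers rank $1$ and removes rank $0$. Hence, all descendants of a token created in some block have disappeared by the end of the next one. ∎

**Types.** A finite word $w$ *respects* $(i,j)$ if it leads the control from $a_i$ to $a_j$ and $R(w)\subseteq U_{ij}$. A state $s$ of $\mathfrak T$ has *type* $(i,j)$ if

- $\mathrm{Yld}(s)$ contains a word from $\{c,r\}^*u_{ij}\{c,r\}^*$, and
- every finite word in $\mathrm{Yld}(s)$ respects $(i,j)$.

**Lemma 6.** *Every state has at most one type.*

*Proof.* Suppose that $s$ has the types $(i,j)$ and $(i',j')$. The letters $c$ and $r$ affect neither the control nor the cells. Thus, $u_{ij}$ respects $(i',j')$, and $u_{i'j'}$ respects $(i,j)$. Lemma 4 yields $a_i=a_{i'}$, $a_j=a_{j'}$, and $U_{ij}=U_{i'j'}$.

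It remains to see that $U_{ij}$ determines $f_i$ and $f_j$. The image of a cell $p$ under $U_{ij}$ is $f_j^{-1}(\{0,\dots,f_i(p)\})$. By surjectivity, these images form a strict chain of exactly three sets, which we number $0,1,2$. Then $f_i(p)$ is the number of the image of $p$, and $f_j(q)$ is the number of the first set containing $q$. ∎

In a transition with label $\lambda$, we call the two successor states *first* and *second* according to the order of $\square_0$ and $\square_1$ in $\pi(\lambda)$.

**Lemma 7.** *For all colors $i,j,k$, there is a transition of $\mathfrak T$ whose first successor has type $(i,j)$ and whose second successor has type $(j,k)$.*

*Proof.* By Lemma 5, there is an accepting run on a tree encoding $\alpha_{ijk}$. For each block $d$, Lemma 2 provides a node whose children yield the factors $u_{ij}$ and $u_{jk}$ of this block, padded with calls and returns. Let $s_d$ and $s'_d$ be the states at these children. They satisfy the first condition for the types $(i,j)$ and $(j,k)$, respectively.

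Assume that the lemma fails. Then, for every $d$, there is a finite word $w_d$ that either lies in $\mathrm{Yld}(s_d)$ and does not respect $(i,j)$, or lies in $\mathrm{Yld}(s'_d)$ and does not respect $(j,k)$. To *modify* block $d$ means to replace the yield of the corresponding child by $w_d$. By Lemma 1, modifying any set of blocks produces a word in $L$.

First, modify block $d$ alone. The control enters $w_d$ in the state given by the first color of the pair. The rest of the word consists of some calls and returns followed by $u_{jk}$ or $v_{ki}$, so it can be read only from the state given by the second color. As the modified word is a trace, $w_d$ acts correctly on the control. Hence, $R(w_d)$ contains a pair that raises the rank.

The relations $U_{ij}$ and $U_{jk}$ connect all cells of equal rank, and all ranks occur. Therefore, the relation of the modified factor between $x_i$ and $v_{ki}$ contains a pair $(p_d,q_d)$ with

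$$f_i(p_d)<f_k(q_d).$$

We distinguish two cases.

Suppose that $f_k(q_d)=2$ for some $d$, and modify only this block. Since $f_i(p_d)\le1$, its factor $x_i$ creates a token in $p_d$. This token reaches $q_d$. From then on, it can remain at rank $2$ forever, so it is immortal.

Otherwise, $f_i(p_d)=0$ and $f_k(q_d)=1$ for all $d$. Modify all blocks. We have $(q_d,p_{d+1})\in V_{ki}=R(v_{ki}x_i)$ for all $d$. Thus, the token created in $p_0$ in block $0$ can move through $q_0,p_1,q_1,p_2,\dots$, so it is immortal.

In both cases, a word in $L$ has an immortal token, which is a contradiction. ∎

*Proof of Theorem 2.* By Lemma 7, each of the $N^2$ pairs of colors is the type of a state. By Lemma 6, these states are distinct. Likewise, the transition provided by Lemma 7 determines the triple $(i,j,k)$, so there are at least $N^3$ transitions. ∎

Without the tokens, the argument gives a result on finite words. The size of a grammar is the total length of its rules.

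**Corollary 1.** *For every $m\ge1$, there is a deterministic one-counter automaton over four letters with $m$ states and $3m+1$ transitions, accepting by final state and empty counter, such that every equivalent context-free grammar has size $\Omega(m^3)$.*

*Proof.* Restrict $\mathcal S_m$ to $\{c,r,\mathsf{inc},\mathsf{zero}\}$ and make $0$ its final state. Its language $L_m$ consists of the finite balanced words that lead from $0$ to $0$.

By splitting right-hand sides, a grammar of size $s$ for $L_m$ becomes one with $O(s)$ rules of the forms $X\to YZ$, $X\to Y$, $X\to\varepsilon$, and $X\to a$. Turn these rules into the transitions

$$(X,\bullet,Y,Z),\qquad(X,\bullet,Y,q_\bot),\qquad(X,\bullet,q_\bot,q_\bot),\qquad(X,a,q_\bot,q_\bot).$$

Add $(q_\bot,\bullet,q_\bot,q_\bot)$ and $(q_I,\bullet,X_0,q_I)$, where $X_0$ is the start symbol and $q_I$ is a fresh initial state. The Büchi set $\{q_I,q_\bot\}$ forces all derivations to be finite. Under the encoding $\pi(\bullet)=\square_0\square_1$ and $\pi(a)=a\,\square_0\square_1$, this automaton represents the set $L'$ of infinite concatenations of nonempty words from $L_m$. All words in $L'$ are balanced traces of $\mathcal S_m$.

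Now take the $m$ states of $\mathcal S_m$ as colors. Put $x_i=\varepsilon$ and $u_{ij}=v_{ij}=\mathsf{inc}^{m-i}\,\mathsf{zero}\,\mathsf{inc}^j$, and drop the condition on $R$ from the definition of respecting. Cutting $\alpha_{ijk}$ after the letter $\mathsf{zero}$ of each factor $v_{ki}$ shows that $\alpha_{ijk}\in L'$. The parts of the proofs of Lemmas 6 and 7 that concern the control now prove both lemmas. Hence, the automaton has at least $m^3$ transitions, and $s=\Omega(m^3)$. ∎

## 6 Translating 1-AJAs into Alternating Tree Automata

The translation of [13] removes alternation and passes from words to trees. We finally show that the passage to stack trees is exponential by itself, and we determine its cost.

An alternating tree automaton maps each state and label to a positive Boolean formula over pairs of a direction and a state, with the usual semantics [8]. Let $M$ be the set of maps $f\colon[n]\to\{0,1,2\}$ with $\sum_pf(p)=n$. Its size is the central trinomial coefficient, so $|M|=\Theta(3^n/\sqrt n)$.

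**Theorem 3.** *For every 1-AJA $\mathfrak A$ with $n$ states, some alternating Büchi tree automaton with $O(\sqrt n\,3^n)$ states recognizes $\mathrm{st}(L(\mathfrak A))$.*

*Conversely, there are 1-AJAs $\mathfrak B_n$ with $n+5$ states over a fixed alphabet such that every alternating tree automaton with prefix-independent acceptance that recognizes $\mathrm{st}(L(\mathfrak B_n))$ has at least $n|M|=\Omega(\sqrt n\,3^n)$ states.*

Both directions count the possible behaviors of a nested infix. For the upper bound, we use a theorem of Noel, Scott, and Sudakov [11]: the product order $\{0,1,2\}^n$ has $2^{(1+o(1))|M|}$ antichains, and hence that many monotone Boolean functions. For the lower bound, we first build an automaton whose input can program any behavior.

The automaton $\mathfrak B_n$ has $n+2$ non-accepting cells, among them the work cells $\mathsf x=n+1$ and $\mathsf y=n+2$. It also has an accepting state $*$ and the sinks $\mathit{acc}$ and $\mathit{rej}$. It starts in cell $1$. Its letters are the call $c$, the return $r$, and eight local actions:

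- $\mathsf{rot}$ and $\mathsf{swap}$ generate all permutations of the $n+2$ cells, and we define $\sigma_{p,q}$ as before,
- $\mathsf{and}$ and $\mathsf{or}$ send $\mathsf x$ to $(\to,\mathsf x)\wedge(\to,\mathsf y)$ and to $(\to,\mathsf x)\vee(\to,\mathsf y)$, respectively,
- $\mathsf{move}$, $\mathsf{del}$, and $\mathsf{fail}$ send $\mathsf x$ to $1$, $\mathit{acc}$, and $\mathit{rej}$, respectively,
- $\mathsf{mark}$ exchanges $\mathsf x$ and $*$.

Furthermore, $\delta(\mathsf y,c)=(\curvearrowright,\mathit{rej},\mathsf y)$. In all remaining cases, $\delta(q,a)=(\to,q)$.

Consider positive Boolean formulas over the atoms $\mathit{true}$, $\mathit{false}$, $q$, and $q^+$, where $q\in[n]$. A copy of $\mathfrak B_n$ *evaluates* such a formula on a finite word if it branches according to the connectives of the formula and treats the atoms as follows. For $\mathit{true}$ and $\mathit{false}$, it enters $\mathit{acc}$ and $\mathit{rej}$. For $q$ and $q^+$, it leaves the word in cell $q$, having visited an accepting state only in the case of $q^+$.

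**Lemma 8.** *For all formulas $\theta_1,\dots,\theta_n$, there is a balanced word on which a copy starting in any cell $p\in[n]$ evaluates $\theta_p$.*

*Proof.* Define balanced words by

$$\langle\mathit{true}\rangle=\mathsf{del},\qquad\langle\mathit{false}\rangle=\mathsf{fail},\qquad\langle q\rangle=\sigma_{1,q}\,\mathsf{move}\,\sigma_{1,q},\qquad\langle q^+\rangle=\mathsf{mark}\,\mathsf{mark}\,\langle q\rangle,$$

$$\langle\theta\wedge\theta'\rangle=\mathsf{and}\;c\,\langle\theta\rangle\,r\;\sigma_{\mathsf x,\mathsf y}\langle\theta'\rangle,\qquad\langle\theta\vee\theta'\rangle=\mathsf{or}\;c\,\langle\theta\rangle\,r\;\sigma_{\mathsf x,\mathsf y}\langle\theta'\rangle .$$

By induction, a copy that enters $\langle\theta\rangle$ in a cell of $[n]$ leaves in the same cell, without branching or visiting an accepting state. A copy that enters in $\mathsf x$ evaluates $\theta$. Indeed, at a connective, the copy in $\mathsf x$ evaluates the first operand, while the copy in $\mathsf y$ jumps over it, moves to $\mathsf x$, and evaluates the second.

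The required word is

$$\sigma_{n,\mathsf y}\,c\,\cdots\,\sigma_{1,\mathsf y}\,c\;\;r\,\sigma_{\mathsf x,\mathsf y}\langle\theta_1\rangle\,\cdots\,r\,\sigma_{\mathsf x,\mathsf y}\langle\theta_n\rangle .$$

A copy starting in $p$ is moved to $\mathsf y$ by $\sigma_{p,\mathsf y}$, jumps to the $p$-th displayed return, and evaluates $\theta_p$. The remaining factors do not change the outcome. ∎

*Proof of Theorem 3.* We begin with the lower bound. For a tuple $\bar M=(M_1,\dots,M_n)$ of subsets of $M$, let $w_{\bar M}$ be the word given by Lemma 8 for

$$\theta_p=\bigvee_{g\in M_p}\Big(\bigwedge_{g(q)=0}q\;\wedge\bigwedge_{g(q)=1}q^+\Big).$$

For $f\in M$, let $y_f$ be the word given by Lemma 8 when the formula for cell $q$ is $\mathit{true}$ if $f(q)=0$, the atom for cell $1$ if $f(q)=1$, and $\mathit{false}$ if $f(q)=2$. We claim that

$$(\sigma_{1,p}\;c\,w_{\bar M}\,r\;y_f)^\omega\in L(\mathfrak B_n)\quad\text{if and only if}\quad f\in M_p .$$

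If $f\in M_p$, choose the disjunct $g=f$ in every period. Then every path either enters $\mathit{acc}$ or visits $*$ in every period.

If $f\notin M_p$, then each $g\in M_p$ satisfies $g(q)<f(q)$ for some $q$, because $f$ and $g$ are distinct and have the same sum. The copy for this $q$ enters $\mathit{rej}$ if $f(q)=2$. Otherwise, $g(q)=0$ and $f(q)=1$, and the copy returns to cell $1$ without visiting an accepting state. If $M_p$ is empty, then $\theta_p=\mathit{false}$. Thus, every run has a rejecting path, which proves the claim.

In the stack tree of the word above, $\mathrm{st}(w_{\bar M})$ is the right subtree of each displayed call, and the rest of the tree does not depend on $\bar M$. By prefix-independence, two trees that are accepted from the same states of an alternating automaton can be exchanged in all these places without affecting acceptance. By the claim, the $2^{n|M|}$ trees $\mathrm{st}(w_{\bar M})$ are therefore accepted from pairwise distinct sets of states. Hence, there are at least $n|M|$ states.

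For the upper bound, recall $\mathfrak T'$ from the proof of Theorem 1. Assign to each subtree within the encoding of a nested infix an *effect* $\phi\colon\mathcal P\to\mathcal P$. The tree $\mathrm{st}(\varepsilon)$ has the identity as its effect. If the left and right subtrees have the effects $\phi_0$ and $\phi_1$, put

$$\phi(G)=\mathrm{Pre}_c\big(\phi_1(\phi_0(G)),\phi_0(G)\big)\qquad\text{or}\qquad\phi(G)=\mathrm{Pre}_a(\phi_0(G)),$$

depending on whether the root carries a call $c$ or another letter $a$. By items 4–6, $\mathfrak T'$ accepts the subtree from $(X,G)$ if and only if $X=\phi(G)$.

Effects are monotone with respect to componentwise inclusion, and this order on $\mathcal P$ is isomorphic to $\{0,1,2\}^n$. A monotone map on $\mathcal P$ is described by $2n$ monotone Boolean functions. By [11], such maps can be given distinct binary codes of a common length $O(n|M|)$.

The alternating automaton has one state for each assertion of the form "bit $k$ of the code of the effect of this subtree equals $e$". At $\bot$, it compares the assertion with the code of the identity. Elsewhere, it guesses effects for the two subtrees that make the assertion true, and verifies all their bits universally. This is correct by induction on the number of nodes not labeled with $\bot$.

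On the cardinal branch, the automaton behaves like $\mathfrak T'$, with one exception. In item 3, it guesses a monotone map $\phi$ with $X=\phi(Y)$ and sends the bits of its code to the right child. Taking the conjunction with $\mathfrak T_\Sigma$ yields an automaton for $\mathrm{st}(L(\mathfrak A))$ with $O(3^n+n|M|)=O(\sqrt n\,3^n)$ states. ∎

## 7 Conclusion

Passing from words to trees squares the $3^n$ states of the breakpoint construction, and it requires the cube of this number in transitions. The same exponents apply to the system in model checking. Hence, the translation of 1-AJAs in [13] uses the optimal number of states up to a constant factor, among all traversal encodings and prefix-independent acceptance conditions. Its backward variant also uses the optimal number of transitions.

Two questions remain. First, Lemma 2 uses that every subtree spells a contiguous part of the word. We do not know whether Theorem 2 extends to encodings in which a subtree may spell a bounded number of separate parts. Second, emptiness can be easier to decide than an equivalent automaton is to write down. For instance, emptiness of one-counter automata is decidable in subcubic time (see [2, Theorem 1]), despite Corollary 1. We leave open whether emptiness of 1-AJAs can be decided in time $(27-\epsilon)^n$ times a polynomial in the input length, for some $\epsilon>0$. By Theorem 2, such an algorithm could not list the transitions of a tree automaton that represents the language.
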